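\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\V}{\mathbf{V}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vn}{\mathbf{n}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
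\DeclareMathOperator{\scope}{sc}

\title{A Complete Calculus for Universal Identifiability\\ with Bounded Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal identifiability (uID) asks whether a causal effect is determined by a causal graph and an arbitrary list of marginal observational and interventional distributions. Do-calculus was recently shown to be incomplete for this problem. We give a calculus that is complete over \emph{regular} models: the variables may be discrete or continuous, the mechanisms have bounded densities, and the observed density is bounded away from zero. The calculus adds independent copies of variables, elementary inequalities and one limit rule to the usual causal identities. For every graph and every list of inputs, an effect is identifiable over regular models if and only if it is the limit of a sequence of polynomial integral formulas that do not depend on the domains. It follows that \textbf{uniqueness implies stability}. For each density bound, such an effect is a uniformly continuous function of the inputs in $L^2$, with a modulus independent of the domains, and it has a consistent estimator. We also show that the limit is unavoidable. Identifiability over regular models is $\Pi^0_2$-complete, it is strictly stronger than identifiability over all finite domains, and the modulus can decay more slowly than any prescribed computable rate.
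\end{abstract}

\section{Introduction}

When a causal graph and a collection of studies determine the effect of an intervention, one wants a formula for that effect and a set of rules that is certain to find it. For a single observational study, the $do$-calculus of \citet{pearl1995} is such a set of rules \citep{shpitser2006,huang2006}. It remains complete for several experiments and for conditional effects, provided that each study records every observed variable that it does not set \citep{lee2019,kivva2022,kivva2023}.

Different studies often record different variables. For this situation \citet{lee2020} gave a sufficient graphical criterion, \citet{tikka2021} gave a sound search over $do$-calculus derivations, and \citet{karvanen2026} developed ways to construct counterexamples. \citet{kivva2026} named the problem \emph{universal identifiability} (uID) and proved that $do$-calculus is incomplete for it. They exhibited an identifiable target that no single rational function of the inputs computes, and concluded that further tools are needed. This raises the question of which tools suffice.

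Their target is identified by solving a linear system. With continuous variables the system becomes an integral equation of the first kind, the standard example of an ill-posed problem. Larger graphs lead to systems of nonlinear integral equations. As \citet{kivva2026} point out, uniqueness alone does not promise a usable expression for the solution. Nor does it promise continuity, and the gap between identification and stable estimation is a recurring concern \citep{schulman2016,maclaren2019,bellot2026}.

In this work we answer the question for \emph{regular} models. These have arbitrary standard Borel domains, bounded mechanism densities, and an observed density bounded away from zero. Every positive model on finite domains is regular. Our results allow arbitrary graphs with latent variables, and inputs and targets may be conditional.

\textbf{1. Completeness.} We define a \emph{replica calculus} and prove that it derives exactly the effects that are identifiable over regular models (Theorems~\ref{th:main} and~\ref{th:equiv}). Its output is a sequence of formulas that converges to the effect. Each formula multiplies input densities at independent copies of the variables, integrates, and takes a linear combination. The sequence depends only on the graph, the list of inputs and the target.

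\textbf{2. Well-posedness.} For each density bound, every such effect is uniformly continuous in its input densities in $L^2$, with one modulus for all domains. It can be estimated consistently when the bound is known (Corollary~\ref{cor:est}). The mechanisms themselves need not be identifiable, and no operator is assumed to be injective.

\textbf{3. Sharpness.} Identifiability over regular models is $\Pi^0_2$-complete, so no finitary effective calculus is complete for it. Some effects are identifiable on all finite domains and not on countably infinite or continuous ones. No computable rate of continuity or estimation holds for all identifiable effects (Theorem~\ref{th:sharp} and Corollary~\ref{cor:sharp}).

Several of our techniques have precedents. Copies of variables are the basis of the inflation technique \citep{wolfe2019}, which \citet{navascues2020} proved asymptotically complete for testing a given categorical distribution against a graph. Our derivations resemble those of flag algebras \citep{razborov2007} and of the weak Positivstellensatz of \citet{lovasz2012}. The use of exchangeable arrays as limit objects is standard \citep{diaconis2008}. For identification, these methods leave two gaps: the certificate must be a formula in the inputs alone, and the limit object is not a model of the given graph. We close the first by coupling two arrays over their inputs, and the second by additive secret sharing. The lower bounds use the classical encoding of counter machines in semigroups \citep{minsky1967,gurevich1966}; see \citet{li2022} for related undecidability results about conditional independence.

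\section{Preliminaries}

\subsection{Notation}

Let $\G$ be a DAG on a finite set $\V=\N\cup\U$, where $\N$ is observed and $\U$ is latent. Bold capitals denote sets of variables and bold lowercase letters denote their values. We write $\mathbb{N}=\{1,2,\dots\}$, $\mathbb{N}_0=\mathbb{N}\cup\{0\}$ and $\TT=\mathbb{R}/\mathbb{Z}$.

A \emph{model} $\M$ gives each $V\in\V$ a standard Borel domain $\Omega_V$, a reference probability measure $\mu_V$, and a mechanism. The mechanism is a density $p_V$ with respect to $\mu_V$ that depends measurably on the parents of $V$. Equalities between functions, and $L^2$ norms $\|\cdot\|$, refer to the product of the reference measures. For $\R\subseteq\V$, the operator $\E_\R$ integrates out the variables outside $\R$. For disjoint $\A,\B,\C\subseteq\N$ we have the densities
\[
P(\va|do(\vb))=\E_{\A\cup\B}\prod_{V\in\V\setminus\B}p_V,
\qquad
P(\va|do(\vb),\vc)=\frac{P(\va,\vc|do(\vb))}{P(\vc|do(\vb))}.
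\]

\begin{definition}[Regular model]
Let $K\ge2$ be an integer. A model is \textbf{$K$-regular} if $p_V\le K$ for all $V\in\V$ and $P(\vn)\ge1/K$. It is \textbf{regular} if it is $K$-regular for some $K$.
\end{definition}

A model with finite domains and $P(\vn)>0$ is regular for the uniform reference measures. Regularity requires no smoothness.

\subsection{Universal identifiability over regular models}

An \emph{instance} $\Q$ consists of $\G$, a list of inputs $D_s=P(\va_s|do(\vb_s),\vc_s)$ for $s=1,\dots,r$, and a target $\tau=P(\mathbf{y}|do(\mathbf{x}),\mathbf{z})$. This is the general form in \citet[Definition~1]{kivva2026}. The uID problem proper is the case without conditioning.

Two models are \emph{comparable} if their observed variables have the same domains and reference measures. For comparable models put $\dist(\M,\M')=\max_s\|D_s^{\M}-D_s^{\M'}\|$.

\begin{definition}\label{def:id}
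The target is \textbf{identifiable over regular models} if $\tau^{\M}=\tau^{\M'}$ for all comparable regular models with $\dist(\M,\M')=0$. Its \textbf{modulus} is
\[
\omega_K(\delta)=\sup\bigl\{\|\tau^{\M}-\tau^{\M'}\|:\ \M,\M'\text{ comparable and $K$-regular},\ \dist(\M,\M')\le\delta\bigr\}.
\]
\end{definition}

The supremum ranges over all domains. Identifiability over regular models says exactly that $\omega_K(0)=0$ for every $K$. Restricting the first sentence of Definition~\ref{def:id} to finite domains gives \emph{identifiability over finite models}.

\subsection{The replica calculus}

\textbf{Symbols.} The symbols are the mechanisms $p_V$ and the terms $P(\va|do(\vb),\vc)$ for all disjoint $\A,\B,\C\subseteq\N$. The \emph{scope} $\scope(f)$ of a symbol $f$ is its set of arguments. Given $K$, put $L=K^{2|\V|+1}$. The \emph{range} $[l_f,u_f]$ is $[0,K]$ for a mechanism, $[1/K,L]$ for $P(\vn)$, and $[0,L]$ for every other symbol.

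\textbf{Basic identities.} An identity is a pair $(g,\R)$, where $g$ is a polynomial in the symbols and $\R\subseteq\V$. It asserts that $\E_\R\,g=0$. We use three kinds.
\begin{itemize}
\item[] \textbf{I1. Normalization.} $g=p_V-1$ and $\R=\V\setminus\{V\}$.
\item[] \textbf{I2. Truncated factorization.} $g=P(\va|do(\vb))-\prod_{V\notin\B}p_V$ and $\R=\A\cup\B$.
\item[] \textbf{I3. Chain rule.} $g=P(\va|do(\vb),\vc)\,P(\vc|do(\vb))-P(\va,\vc|do(\vb))$ and $\R=\V$.
\end{itemize}
Other identities that hold in all regular models, such as instances of the $do$-calculus rules, may be added without affecting our results.

\begin{lemma}\label{lem:models}
In a $K$-regular model, every symbol takes values in its range and I1--I3 hold. Conversely, fix domains and reference measures, and assign to each symbol a measurable function of its scope with values in its range. If I1--I3 hold, then these functions are the mechanisms and densities of a $K$-regular model.
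\end{lemma}
\begin{proof}
In a $K$-regular model, $1/K\le P(\vn)\le K^{|\B|}P(\vn_{\N\setminus\B}|do(\vb))$. By averaging, every term without conditioning lies in $[K^{-|\V|-1},K^{|\V|}]$. So the conditional terms are well defined and at most $L$. The identities hold by definition.

For the converse, I1 makes each $p_V$ a conditional density after a change on a null set. By I2, the terms without conditioning are those of the resulting model, which is $K$-regular because of the ranges. The denominators are then positive, so I3 determines the remaining terms.
\end{proof}

\textbf{Replicas.} Give each variable $V$ independent copies $x_V^{(1)},x_V^{(2)},\dots$ with law $\mu_V$, independently across variables. An index $i\in\mathbb{N}^{\V}$ selects one copy of each variable, and $\one$ selects the first copies. For a symbol $f$, let $f[i]$ be an indeterminate standing for $f$ evaluated at the selected copies. We identify $f[i]$ and $f[i']$ when $i$ and $i'$ agree on $\scope(f)$. For a polynomial $g$ in the symbols, $g[i]$ is obtained by attaching $i$ to every symbol.

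Let $\mathcal{A}$ be the ring of real polynomials in all the $f[i]$. A polynomial \emph{mentions} the copy $(V,k)$ if it contains some $f[i]$ with $V\in\scope(f)$ and $i_V=k$. A \emph{renaming} $\pi=(\pi_V)_{V\in\V}$ is a tuple of finitely supported permutations of $\mathbb{N}$, and it acts on $\mathcal{A}$ through the indices. In a regular model, each $\Phi\in\mathcal{A}$ becomes a bounded random variable. We write $\langle\Phi\rangle_\M$ for its mean.

\textbf{Rules.} The calculus proves statements of the form $\langle\Phi\rangle\ge0$. Let $\mathcal{C}_K\subseteq\mathcal{A}$ be the set of finite nonnegative combinations of the following polynomials.
\begin{itemize}
\item[] \textbf{R1. Substitution.} $g[i]\,\Psi$, where $(g,\R)$ is a basic identity and $\Psi\in\mathcal{A}$ mentions no copy $(V,i_V)$ with $V\notin\R$.
\item[] \textbf{R2. Renaming.} $\Psi-\pi\Psi$, for any $\Psi\in\mathcal{A}$ and any renaming $\pi$.
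\item[] \textbf{R3. Positivity.} Any square $\Psi^2$, and any finite product of factors $f[i]-l_f$ and $u_f-f[i]$. The empty product is $1$.
\end{itemize}
Both R1 and R2 are closed under change of sign. Membership in $\mathcal{C}_K$ is witnessed by one polynomial identity, which does not refer to any domain.

\textbf{Formulas.} A \emph{formula} is a polynomial $F$ in the input indeterminates $D_s[i]$ alone. Its value $F^\M$ is obtained by integrating out every copy except the $x_V^{(1)}$ with $V\in\scope(\tau)$. Thus $F^\M$ is a function of the arguments of the target, and it is computed from the inputs.

\begin{definition}[Derivability and the limit rule]\label{def:derivable}
A formula $F$ is \textbf{$(K,\varepsilon)$-derivable} if
\[
\varepsilon^2-(\tau[\one]-F)^2\in\mathcal{C}_K .
\]
The target is \textbf{replica-identifiable} if, for every $K$ and every $\varepsilon>0$, some formula is $(K,\varepsilon)$-derivable.
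\end{definition}

Following \citet{kivva2026}, we call the calculus \emph{complete} if every identifiable target can be derived in it. Here this means that every target identifiable over regular models is replica-identifiable.

\section{Main result: the replica calculus is complete for uID over regular models}

The first theorem applies whether or not the target is identifiable. It determines the best derivable accuracy up to a factor $\sqrt2$.

\begin{theorem}\label{th:main}
Fix any instance, an integer $K\ge2$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $F$ is $(K,\varepsilon)$-derivable, then $\|\tau^\M-F^\M\|\le\varepsilon$ in every $K$-regular model. In particular, $\omega_K(0)\le2\varepsilon$.
\item[(b)] If $\omega_K(0)<\sqrt2\,\varepsilon$, then some formula is $(K,\varepsilon)$-derivable.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:equiv}
For any instance, the following are equivalent.
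\begin{enumerate}
\item[(a)] The target is identifiable over regular models.
\item[(b)] The target is replica-identifiable.
\item[(c)] There are formulas $F_1,F_2,\dots$ such that, for each $K$, $\|\tau^\M-F_k^\M\|\to0$ uniformly over all $K$-regular models on all domains.
\item[(d)] For each $K$, $\omega_K(\delta)\to0$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

\subsection{An example}

The instance of \citet{kivva2026} has graph $W\leftarrow X\leftarrow U\rightarrow Z\rightarrow T$, inputs $P(x,z)$, $P(x,t)$, $P(z,w)$, and target $P(w,t)$. Let $C:L^2(\mu_Z)\to L^2(\mu_X)$ have kernel $P(x,z)$. Put $a=p_T(t|\cdot)$ and $b=p_W(w|\cdot)$. The other two inputs supply $Ca$ and $C^*b$, and the target is $\langle b,Ca\rangle$.

In a $K$-regular model $\|C\|\le K^2$. With $\gamma=K^{-4}$, the iteration of \citet{landweber1951} suggests
\[
F_k=\gamma\sum_{j<k}\bigl\langle C^*b,\ (1-\gamma C^*C)^j\,C^*(Ca)\bigr\rangle .
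\]
This is a formula in our sense, with $k$ copies each of $X$ and $Z$. Its error is
\[
\bigl|\langle b,C(1-\gamma C^*C)^ka\rangle\bigr|\le K^2\sup_{0\le s\le K^4}\sqrt s\,(1-\gamma s)^k\le K^4/\sqrt k .
\]
The bound holds however badly conditioned $C$ is. Theorem~\ref{th:equiv} says that convergent formulas exist for every target identifiable over regular models, including those determined by nonlinear equations.

\subsection{From exchangeable arrays to causal models}

We use three classical results.

\textbf{Separation} \citep[\S4]{holmes1975}. Let $\mathcal{E}$ be a convex subset of a real vector space with nonempty algebraic interior, and let $z\notin\mathcal{E}$. Then some nonzero linear functional $\Lambda$ satisfies $\Lambda\ge\Lambda(z)$ on $\mathcal{E}$.

\textbf{Moments} \citep{hildebrandt1933}. A linear functional on $\mathbb{R}[t_1,\dots,t_k]$ that is nonnegative on all products $\prod_jt_j^{\alpha_j}(1-t_j)^{\beta_j}$ is integration against a unique finite measure on $[0,1]^k$.

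\textbf{Representation} (\citealp{aldous1981,hoover1979}; \citealp[Corollary~7.23]{kallenberg2005}). Let $(X_i)_{i\in\mathbb{N}^\V}$ be random elements of a Polish space, with joint law invariant under all renamings. Then, for some measurable $h$, the array has the same law as
\[
\Bigl(h\bigl((\xi_{\Sb,i_\Sb})_{\Sb\subseteq\V}\bigr)\Bigr)_{i\in\mathbb{N}^\V},
\]
where the $\xi_{\Sb,i_\Sb}$ are independent and uniform on $\TT$.

This representation has a source of randomness for every \emph{set} of variables, whereas a model has one coordinate for each variable. Giving $\xi_\Sb$ to the members of $\Sb$ would make them dependent. Giving it to one member would reveal it to studies that record only part of $\Sb$. We split it into shares instead.

\begin{lemma}[Secret sharing]\label{lem:share}
Let $\Omega_V=\TT^{\{\Sb\subseteq\V:\,V\in\Sb\}}$ with the uniform measure, and write $x_V=(x_{V,\Sb})_{\Sb\ni V}$. For nonempty $\Sb\subseteq\V$ put $\xi_\Sb(x)=\sum_{V\in\Sb}x_{V,\Sb}$. Then the $\xi_\Sb$ are independent and uniform, and $\xi_\Sb$ depends only on $x_\Sb$. Moreover, for every bounded measurable $\varphi$ and every $\R\subseteq\V$,
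\[
\E_\R\,[\varphi(\xi)]=\E\bigl[\varphi(\xi)\mid \xi_\Sb:\emptyset\ne\Sb\subseteq\R\bigr].
\]
\end{lemma}
\begin{proof}
Different sets $\Sb$ use disjoint coordinates, and a sum of independent elements of $\TT$ is uniform if one of them is. Fix $x_\R$. This determines $\xi_\Sb$ for $\Sb\subseteq\R$. Every other $\xi_\Sb$ contains a summand $x_{V,\Sb}$ with $V\notin\R$, so these $\xi_\Sb$ remain independent and uniform.
\end{proof}

\begin{lemma}\label{lem:array}
Let $(f[i])$ and $(f'[i])$ be two families of random variables on one probability space, each indexed by the indeterminates of $\mathcal{A}$ and taking values in their ranges. Suppose that:
\begin{enumerate}
\item[(i)] their joint law is invariant under renamings applied to both at once;
\item[(ii)] every polynomial of type R1 has mean zero in each family;
\item[(iii)] $D_s[i]=D_s'[i]$ almost surely, for all $s$ and $i$.
\end{enumerate}
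Then $\omega_K(0)^2\ge\E(\tau[\one]-\tau'[\one])^2$.
\end{lemma}
\begin{proof}
Apply the representation theorem to $X_i=(f[i],f'[i])_f$. Let $h_f$ and $h_f'$ be the components of $h$, viewed as functions of $\xi=(\xi_\Sb)_{\Sb\subseteq\V}$. For $\R\subseteq\V$, let $\mathcal{F}_\R$ be generated by the $\xi_\Sb$ with $\Sb\subseteq\R$, including $\xi_\emptyset$.

Let $i^\R$ be the index equal to $1$ on $\R$ and to $2$ elsewhere. The arguments of $h$ at $\one$ and at $i^\R$ share exactly the sources with $\Sb\subseteq\R$, and are otherwise independent. So for every polynomial $g$ in the symbols,
\begin{equation}\label{eq:square}
\E\bigl[g[\one]\,g[i^\R]\bigr]=\E\Bigl[\E[g(h)\mid\mathcal{F}_\R]^2\Bigr].
\end{equation}

First take $g=f$ and $\R=\scope(f)$. Since $f[\one]=f[i^\R]$, equation~\eqref{eq:square} shows that $h_f$ has zero conditional variance given $\mathcal{F}_{\scope(f)}$. We may therefore choose $h_f$ to be $\mathcal{F}_{\scope(f)}$-measurable, with values in $[l_f,u_f]$.

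Next take a basic identity $(g,\R)$. The polynomial $g[i^\R]$ mentions no copy $(V,1)$ with $V\notin\R$. Hence the left side of~\eqref{eq:square} vanishes by (ii), and $\E[g(h)\mid\mathcal{F}_\R]=0$ almost surely.

The same conclusions hold for $h'$. By (iii), $h_{D_s}=h'_{D_s}$ almost surely. By Fubini's theorem we can fix a value of $\xi_\emptyset$ at which all these finitely many almost-sure statements hold, and at which the mean of $(h_\tau-h'_\tau)^2$ over the other sources is at least $\E(\tau[\one]-\tau'[\one])^2$.

On the domains of Lemma~\ref{lem:share}, assign to each symbol $f$ the function $x\mapsto h_f(\xi(x))$. It depends only on the variables in $\scope(f)$ and has the required range. By Lemma~\ref{lem:share} the basic identities hold. So Lemma~\ref{lem:models} gives a $K$-regular model $\M$ of $\G$. The functions $h'_f$ give a model $\M'$ on the same domains. The two models have equal inputs, and $\|\tau^\M-\tau^{\M'}\|^2\ge\E(\tau[\one]-\tau'[\one])^2$.
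\end{proof}

\subsection{Soundness and completeness}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) Let $\M$ be $K$-regular. A polynomial of type R1 has mean zero, as one sees by first integrating over the copies $(V,i_V)$ with $V\notin\R$. A polynomial of type R2 has mean zero because the copies are i.i.d. A polynomial of type R3 is nonnegative by Lemma~\ref{lem:models}. Hence $\langle(\tau[\one]-F)^2\rangle_\M\le\varepsilon^2$, and Jensen's inequality gives $\|\tau^\M-F^\M\|\le\varepsilon$. Comparable models with equal inputs have the same $F^\M$, so $\omega_K(0)\le2\varepsilon$.

(b) Suppose that no formula is $(K,\varepsilon)$-derivable. We show that $\omega_K(0)\ge\sqrt2\,\varepsilon$.

\emph{Step 1: a separating functional.} Rescale each indeterminate to $t=(f[i]-l_f)/(u_f-l_f)$. For a monomial in the rescaled indeterminates, R3 gives both $t_1\cdots t_k\in\mathcal{C}_K$ and
\[
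1-t_1\cdots t_k=\sum_{j=1}^kt_1\cdots t_{j-1}(1-t_j)\in\mathcal{C}_K .
\]
Consequently,
\begin{equation}\label{eq:unit}
\text{for every $\Phi\in\mathcal{A}$ there is $c>0$ with $c\pm\Phi\in\mathcal{C}_K$.}
\end{equation}
Consider the set
\[
\mathcal{E}=\{(\tau[\one]-F)^2+\Phi:\ F\text{ a formula},\ \Phi\in\mathcal{C}_K\}.
\]
It is convex, because $\mathcal{C}_K$ contains all squares and, for $0\le s\le1$,
\[
s(\tau[\one]-F)^2+(1-s)(\tau[\one]-F')^2=\bigl(\tau[\one]-sF-(1-s)F'\bigr)^2+s(1-s)(F-F')^2 .
\]
By~\eqref{eq:unit}, $\tau[\one]^2+1$ lies in its algebraic interior. By assumption, $\varepsilon^2\notin\mathcal{E}$. So there is a nonzero linear $\Lambda$ with $\Lambda\ge\Lambda(\varepsilon^2)$ on $\mathcal{E}$.

Since $\mathcal{C}_K$ is a cone, $\Lambda\ge0$ on $\mathcal{C}_K$. If $\Lambda(1)$ were zero, \eqref{eq:unit} would force $\Lambda=0$. We may thus normalize $\Lambda(1)=1$, and then
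\begin{equation}\label{eq:far}
\Lambda\bigl((\tau[\one]-F)^2\bigr)\ge\varepsilon^2\quad\text{for every formula }F.
\end{equation}

\emph{Step 2: a random array.} Apply the moment theorem to each finite set of indeterminates, using R3. The resulting measures are consistent by uniqueness. Kolmogorov's extension theorem gives random variables $f[i]\in[l_f,u_f]$ with $\E\,\Phi=\Lambda(\Phi)$ for all $\Phi\in\mathcal{A}$. The functional $\Lambda$ vanishes on polynomials of types R1 and R2, since these types are closed under change of sign. Bounded random variables are determined in law by their joint moments, so the array is invariant under renamings.

Let $\mathcal{H}$ be the $\sigma$-field generated by all input entries $D_s[i]$. Formulas are dense in $L^2(\mathcal{H})$ by the Stone--Weierstrass theorem. Therefore~\eqref{eq:far} gives
\[
\E\,\mathrm{Var}(\tau[\one]\mid\mathcal{H})\ge\varepsilon^2 .
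\]

\emph{Step 3: a second array with the same inputs.} Draw the input entries. Then draw two arrays $(f[i])$ and $(f'[i])$ independently from the conditional law of the whole array given these entries. Writing $\Psi'$ for $\Psi$ evaluated in the second array, we have
\[
\E[\Phi\,\Psi']=\E\bigl[\E[\Phi\mid\mathcal{H}]\;\E[\Psi\mid\mathcal{H}]\bigr].
\]
A renaming preserves the law of the array and maps $\mathcal{H}$ onto itself, so it commutes with $\E[\,\cdot\mid\mathcal{H}]$. Hence the joint law of the two arrays is invariant under renamings. All hypotheses of Lemma~\ref{lem:array} hold, and
\[
\omega_K(0)^2\ge\E(\tau[\one]-\tau'[\one])^2=2\,\E\,\mathrm{Var}(\tau[\one]\mid\mathcal{H})\ge2\varepsilon^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equiv}]
Theorem~\ref{th:main}(b) shows that (a) implies (b). Given (b), let $F_k$ be $(k+1,1/k)$-derivable. A $K$-regular model is $(k+1)$-regular once $k\ge K$, so Theorem~\ref{th:main}(a) gives (c).

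Assume (c), and fix $K$ and $\varepsilon>0$. Choose a formula $F$ with error at most $\varepsilon$ in all $K$-regular models. As a polynomial in finitely many entries, $F$ is Lipschitz on the product of their ranges. Evaluate it in two comparable models at the same copies. Each entry $D_s[i]$ changes by $\|D_s^\M-D_s^{\M'}\|$ in $L^2$. Hence $\|F^\M-F^{\M'}\|\le c\dist(\M,\M')$, where $c$ depends only on $F$ and $K$. So $\omega_K(\delta)\le2\varepsilon+c\delta$, which proves (d).

Finally, (d) gives $\omega_K(0)=0$ for every $K$, which is (a).
\end{proof}

\subsection{Identifiability implies estimability}

Suppose that study $s$ supplies $m$ independent draws with density $D_s$, independently of the other studies. This means that its intervention and conditioning values are drawn from the reference measure.

\begin{corollary}\label{cor:est}
Suppose that the target is identifiable over regular models. Fix $K$ and the observed domains and reference measures. Then there are estimators $\hat\tau_m$ with $\E\|\hat\tau_m-\tau^\M\|\to0$ in every $K$-regular model $\M$. If the domains are circles or finite sets with uniform measures, the convergence can be made uniform over all $K$-regular models whose inputs obey a fixed Lipschitz bound.
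\end{corollary}
\begin{proof}
For each $s$, choose increasing finite partitions $\mathcal{P}_m$ that generate the Borel sets and have at most $\sqrt m$ cells. The histogram estimator $\hat D_s$ satisfies
\[
\E\|\hat D_s-D_s\|^2\le\|D_s-\E[D_s\mid\mathcal{P}_m]\|^2+L/\sqrt m\to0
\]
by martingale convergence. With dyadic partitions, this is uniform over a Lipschitz class. Put $\eta=\max_s\|\hat D_s-D_s\|$.

Since $L^2$ is separable, there is a sequence of $K$-regular models on the given observed domains whose input tuples are dense among those of all such models. Select the first model in the sequence whose distance to $(\hat D_s)_s$ is less than the infimum plus $1/m$. Let $\hat\tau_m$ be its target. The selected model is within $2\eta+1/m$ of $\M$, so $\|\hat\tau_m-\tau^\M\|\le\omega_K(2\eta+1/m)$. The function $\omega_K$ is bounded and tends to zero at zero by Theorem~\ref{th:equiv}.
\end{proof}

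Some restriction such as the Lipschitz bound is needed for uniformity, already for covariate adjustment \citep{robins1997}.

\section{The limit rule cannot be removed}\label{sec:sharp}

Definition~\ref{def:derivable} asks for one finite derivation at each accuracy. One might hope for a single finite proof of identifiability, for a general rate of convergence, or for a reduction to finite domains. The next theorem rules out all three. It is proved in Appendix~\ref{app:sharp}.

Its graphs have four distinguished roots. Let $\mathbb{L}_K$ be the class of $K$-regular models in which these roots take values in $\TT$, all other variables are binary, the reference measures are uniform, and the mechanisms are $1$-Lipschitz in each circle argument.

\begin{theorem}\label{th:sharp}
From a program for a partial function $\theta:\mathbb{N}\to\mathbb{N}$ one can compute a uID instance $\Q_\theta$, without latent variables or conditioning, with the following properties for $K=2^{|\V|}$.
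\begin{enumerate}
\item[(a)] The target is identifiable over finite models.
\item[(b)] The target is identifiable over regular models if and only if $\theta$ is total. If $\theta$ is not total, identifiability fails within $\mathbb{L}_K$, and also among positive regular models with countable domains.
\item[(c)] If $\theta$ is total and strictly increasing, there are $c,C>0$ such that, for every $n$, some $\M,\M'\in\mathbb{L}_K$ satisfy
\[
\dist(\M,\M')\le C\,2^{-\theta(n)},\qquad\|\tau^\M-\tau^{\M'}\|\ge c\,n^{-8}.
\]
\end{enumerate}
\end{theorem}

Taking $\theta$ nowhere defined gives a target that is identifiable on every finite domain and not on countably infinite ones. Thus the restriction to finite domains loses generality in uID.

\begin{corollary}\label{cor:sharp}
\begin{enumerate}
\item[(a)] Deciding identifiability over regular models is $\Pi^0_2$-complete. It remains $\Pi^0_2$-hard on uID instances that are identifiable over finite models. Hence no proof system with finite, algorithmically checkable proofs derives exactly the identifiable instances, or exactly the non-identifiable ones.
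\item[(b)] Let $\rho_m\to0$ be a computable nonincreasing sequence of positive rationals. There are a uID instance identifiable over regular models and an integer $K$ such that, for all large $m$,
\[
\omega_K(1/m)\ge\rho_m
\qquad\text{and}\qquad
\inf_{\hat\tau_m}\ \sup_{\M\in\mathbb{L}_K}\E\|\hat\tau_m-\tau^\M\|\ge\rho_m .
\]
Both left-hand sides nevertheless tend to zero.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By Theorem~\ref{th:equiv}, identifiability says that for all $K$ and $k$ some formula is $(K,1/k)$-derivable. Bound the degrees, the copy numbers and the number of summands in a derivation. Its existence then becomes a finite system of polynomial equations and inequalities in the unknown coefficients, which is decidable by Tarski's theorem. So the problem is in $\Pi^0_2$. Totality is $\Pi^0_2$-complete \citep{soare1987}, and Theorem~\ref{th:sharp} reduces it to our problem. Neither a $\Pi^0_2$-complete set nor its complement is recursively enumerable.

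(b) Choose a computable, strictly increasing $\theta$ with $\rho_{\theta(n)}\le(n+1)^{-9}$, and take $\Q_\theta$. For large $m$, choose $n$ with $\theta(n-1)\le m<\theta(n)$, so that $\rho_m\le n^{-9}$. The models of Theorem~\ref{th:sharp}(c) then have $\dist(\M,\M')\le1/m$ and target distance at least $cn^{-8}\ge4\rho_m$. This proves the first bound.

Their sample laws have total variation distance at most $rmC2^{-\theta(n)}\le1/2$. By Le Cam's two-point argument, the two risks of any estimator sum to at least half the target distance. This proves the second bound. The last sentence follows from Theorem~\ref{th:equiv} and Corollary~\ref{cor:est}.
\end{proof}

\section{Conclusion}

Over regular models, the causal identities together with copies, inequalities and limits suffice to derive every identifiable effect from any list of studies. The resulting formulas do not depend on the domains. Their existence shows that an effect identifiable over this class is automatically stable and consistently estimable under a known density bound. The limit cannot be replaced by finite proofs, and its speed obeys no general computable bound.

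The completeness proof uses the density bounds, through~\eqref{eq:unit} and the moment theorem, and we make no claim for unbounded densities. The calculus also does not derive effects that are identifiable only on finite domains, which exist by Theorem~\ref{th:sharp}. It would be useful to find graphical conditions under which the formulas converge at a polynomial rate, as they do in the example of \citet{kivva2026}.

\appendix

\section{Proofs of Section~\ref{sec:sharp}}\label{app:sharp}

We first turn equations between operators into a uID instance. We then encode a counter machine in such equations.

\subsection{From operator equations to uID}

A \emph{presentation} consists of a finite alphabet $\Sigma$, a distinguished letter $e\in\Sigma$, and finitely many relations. Each relation is $u=v$ or $u=0$, where $u$ and $v$ are words of the same length, either $2$ or $3$. A \emph{solution} assigns to the letters Hilbert--Schmidt operators on a real Hilbert space that satisfy the relations.

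Add a letter $o$, and put $\Sigma_o=\Sigma\cup\{o\}$. Form the \emph{extended relations} by replacing each $u=0$ with $u=o^{|u|}$, keeping the other relations, and adding $os=oo$ and $so=oo$ for all $s\in\Sigma$. Let
\[
I=\Sigma_o\cup\{\bar s:s\in\Sigma_o\}\cup\{*\},
\]
so that $|I|\ge5$. The \emph{moves} are the following sequences $(J_1,\dots,J_\ell)$ of two-element subsets of $I$:
\begin{itemize}
\item the one-term sequences $\{s,\bar s\}$ for $s\in\Sigma_o$, $\{\bar o,*\}$ and $\{*,o\}$;
\item the sequence $(\{u_1,\bar v_1\},\dots,\{u_\ell,\bar v_\ell\})$ for each extended relation $u_1\cdots u_\ell=v_1\cdots v_\ell$.
\end{itemize}

\textbf{The instance.} For $j\in\mathbb{Z}_4$, the graph has a root $R_j$, roots $S_{j,p}$ for $p\in I$, and a leaf $H_j$. We call the $S_{j,p}$ \emph{switches}. The parents of $H_j$ are $R_j$, $R_{j+1}$ and all $S_{j,p}$. The target is $P(H_0,H_1,H_2,H_3)$. The inputs, for all $j$ and all moves, are
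\begin{align}
&P\bigl(H_j,R_j,R_{j+1}\mid do(S_{j,p}:p\in I)\bigr),\tag{Q1}\\
&P\bigl(H_j,\dots,H_{j+\ell-1},R_j,R_{j+\ell}\mid do(S_{j+t-1,p}:1\le t\le\ell,\ p\in J_t)\bigr),\tag{Q2}\\
&P\bigl(H_0,H_1,H_2,H_3\mid do(S_{0,\bar e},S_{1,\bar e},S_{2,\bar e},S_{3,\bar e})\bigr).\tag{Q3}
\end{align}
Given models $\M,\M'$ and a set $\sigma\subseteq I$, the \emph{hybrid law} $\sigma$ of the switches of $H_j$ draws $S_{j,p}$ as in $\M'$ for $p\in\sigma$, and as in $\M$ otherwise.

\begin{lemma}\label{lem:forward}
If every solution has $\tr e^4=0$, then the target is identifiable over regular models. If every finite-dimensional solution has $\tr e^4=0$, then it is identifiable over finite models.
\end{lemma}
\begin{proof}
Let $\M,\M'$ be comparable regular models with equal inputs. By (Q1) they have the same law $\nu_j$ of $R_j$ and the same mechanism for $H_j$. Fix a measurable set $E_j$ of values of each $H_j$.

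Average $P(H_j\in E_j\mid\text{parents})$ over the switches with hybrid law $\sigma$. The result is a bounded kernel in $(r_j,r_{j+1})$, and so defines a Hilbert--Schmidt operator $L^2(\nu_{j+1})\to L^2(\nu_j)$. Let $X(\sigma)$ be the operator on $\bigoplus_jL^2(\nu_j)$ with these four blocks. Put $Z(\sigma)=\tr X(\sigma)^4$. The target probability of $E_0\times\dots\times E_3$ is $Z(\emptyset)/4$ in $\M$ and $Z(I)/4$ in $\M'$.

In (Q2), average each intervened switch against its law in either model. For all $\sigma_t\subseteq J_t$ this gives
\begin{equation}\label{eq:move}
X(\sigma_1)\cdots X(\sigma_\ell)=X(\sigma_1\cup J_1^c)\cdots X(\sigma_\ell\cup J_\ell^c),
\end{equation}
where complements are taken in $I$. In particular, $X(\{p\})=X(I\setminus\{q\})$ for each one-term move $\{p,q\}$. For $s\in\Sigma_o$ we can therefore define
\[
X_s=X(\{s\})=X(I\setminus\{\bar s\}).
\]
Taking $\sigma_t=\{u_t\}$ in~\eqref{eq:move} shows that the $X_s$ satisfy the extended relations.

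Since $X_sX_o=X_oX_s=X_o^2$, induction on $\ell$ gives
\[
(X_{s_1}-X_o)\cdots(X_{s_\ell}-X_o)=X_{s_1}\cdots X_{s_\ell}-X_o^\ell .
\]
Hence $s\mapsto X_s-X_o$ is a solution, and it is finite-dimensional if the models are finite. The hypothesis yields $\tr X_e^4=\tr X_o^4$.

Averaging the intervened switches in (Q3) against their laws in $\M$ gives $Z(\emptyset)=Z(I\setminus\{\bar e\})=\tr X_e^4$. Thus $Z(\emptyset)=Z(\{o\})$. Exchanging $\M$ and $\M'$ replaces each $\sigma$ by its complement, so also $Z(I)=Z(I\setminus\{o\})$. Finally, the moves $\{o,\bar o\}$, $\{\bar o,*\}$ and $\{*,o\}$ give
\[
X(\{o\})=X(I\setminus\{\bar o\})=X(\{*\})=X(I\setminus\{o\}).
\]
Therefore $Z(\emptyset)=Z(I)$. The two targets agree on all rectangles, and so they are equal.
\end{proof}

For the converse, let $\mathcal{J}$ be a countable set. Let $(\varphi_\iota)_{\iota\in\mathcal{J}\cup\{\star\}}$ be bounded, orthonormal, mean-zero functions on a standard Borel probability space $\Omega$. Identify a matrix $A$ indexed by $\mathcal{J}$ with the kernel $\sum_{\iota,\iota'}A(\iota,\iota')\varphi_\iota(r)\varphi_{\iota'}(r')$. Let $\Pi$ be the projection with kernel $\varphi_\star(r)\varphi_\star(r')$, so that $\Pi A=A\Pi=0$.

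\begin{lemma}\label{lem:backward}
Let $(A_s)_{s\in\Sigma}$ be matrices indexed by $\mathcal{J}$ that satisfy each relation up to an error of Hilbert--Schmidt norm at most $\delta$. Suppose that $\tr A_e^4=1$, and that the kernels of $\Pi$ and of all $A_s$ are bounded by $\Gamma\ge1$. Then there are two $2^{|\V|}$-regular models, with each $R_j$ in $\Omega$ and all other variables binary, such that
\[
\dist(\M,\M')\le C\delta,\qquad\|\tau^\M-\tau^{\M'}\|=(c/\Gamma)^4 .
\]
Here $c,C>0$ depend only on the presentation. If $\Omega=\TT$ and the kernels are also $\Gamma$-Lipschitz in each argument, the models lie in $\mathbb{L}_{2^{|\V|}}$.
\end{lemma}
\begin{proof}
Put $A_o=0$. For $\sigma\subseteq I$ define
\[
A(\sigma)=\begin{cases}
A_s&\text{if $\sigma=\{s\}$ or $\sigma=I\setminus\{\bar s\}$, with }s\in\Sigma_o,\\
\Pi&\text{if $\sigma=\emptyset$ or }|I\setminus\sigma|=2,\\
0&\text{otherwise.}
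\end{cases}
\]
Because $|I|\ge5$, the cases do not overlap and $A(\sigma)=0$ when $|\sigma|=2$.

Each $R_j$ has the reference law. Each switch has law $(2/3,1/3)$ in $\M$ and $(1/3,2/3)$ in $\M'$. These two vectors are linearly independent. So there is a unique function $\hat A(r,r',\mathbf{s})$ whose average over the switch values $\mathbf{s}$, under each hybrid law $\sigma$, is the kernel of $A(\sigma)$. For each $\mathbf{s}$ it is a fixed linear combination of these kernels.

In both models, let $H_j\in\{-1,1\}$ have density
\[
1+\kappa\,h_j\,\hat A(r_j,r_{j+1},\mathbf{s}_j),\qquad\kappa=c/\Gamma,
\]
with respect to the uniform measure. For small enough $c\le1$, all mechanisms lie in $[1/2,3/2]$ and the Lipschitz claim holds. Both models are then $2^{|\V|}$-regular, and they agree on (Q1).

Consider (Q2), with its intervened switches averaged as in the previous proof. This averaging is a fixed invertible linear transformation of the input. Expand the product of the leaf densities. Every kernel has mean zero in each argument, so a term vanishes if an unrecorded root occurs in exactly one of its factors. Only the empty term and the full term remain. The density in $\M$ is therefore
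\[
1+\kappa^\ell\,h_j\cdots h_{j+\ell-1}\,\bigl(A(\sigma_1)\cdots A(\sigma_\ell)\bigr)(r_j,r_{j+\ell}).
\]
In $\M'$ each $\sigma_t$ is replaced by $\sigma_t\cup J_t^c$.

For $J_t=\{u_t,\bar v_t\}$, the pair $\bigl(A(\sigma_t),A(\sigma_t\cup J_t^c)\bigr)$ equals
\[
(\Pi,\Pi)\ \text{ if }\sigma_t=\emptyset,\qquad(A_{u_t},A_{v_t})\ \text{ if }\sigma_t=\{u_t\},\qquad(0,0)\ \text{ otherwise.}
\]
So the two products are equal unless $\sigma_t=\{u_t\}$ for all $t$. In that case they are the two sides of an extended relation, and they differ by at most $\delta$. The moves $\{s,\bar s\}$ are the case $u=v=s$. For $\{\bar o,*\}$ and $\{*,o\}$, the pair is $(\Pi,\Pi)$ or $(0,0)$. Hence the inputs (Q2) differ by at most $C\delta$.

In (Q3) and in the target, the same expansion leaves $1+\kappa^4h_0h_1h_2h_3$ times the trace of a product of four operators. In (Q3), the pair at each leaf is $(\Pi,A_e)$ or $(0,0)$. These inputs agree because $\tr\Pi^4=\tr A_e^4=1$. In the target, the trace is $\tr A(\emptyset)^4=1$ for $\M$ and $\tr A(I)^4=0$ for $\M'$. The targets are thus at distance $\kappa^4$.
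\end{proof}

\subsection{From counter machines to operator equations}

A counter machine has configurations $(q,k)$, with $q$ in a finite set and $k\in\mathbb{N}_0^d$. Write $|k|=\sum_ik_i$, and let $1_i$ be the $i$th unit vector. There is a start state $q_0$ and a halting state $q_{\rm h}$. Each non-halting state $q$ has one instruction of one of two types.
\begin{itemize}
\item \emph{Increment}: add $1$ to counter $i$ and go to $q'$.
\item \emph{Test}: if $k_i>0$, subtract $1$ from it and go to $q'$; otherwise go to $q''$.
\end{itemize}
For $t\in\mathbb{N}_0$, \emph{run $t$} is the run from $(q_0,t1_1)$. From a program for $\theta$ we construct a machine with two properties.
\begin{itemize}
\item[] \textbf{M1.} Run $0$ never halts. For $t\ge1$, run $t$ halts exactly when $\theta(1),\dots,\theta(t)$ are all defined, and it then ends with $|k|\ge\theta(t)$.
\item[] \textbf{M2.} Distinct runs $t$ share no configuration. They also share none with any run from $(q_0,k)$ where $k$ is not a multiple of $1_1$.
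\end{itemize}
The machine first tests counters $2,\dots,d$ and enters a dedicated infinite loop if any is nonzero. It then transfers counter $1$ into counters $2$ and $3$, and never touches counter $2$ again. This ensures M2, because $t$ can be read from any configuration of run $t$. If $t=0$ it loops forever. Otherwise it computes $\theta(1),\dots,\theta(t)$ on the remaining counters \citep{minsky1967}, keeps the last value, and halts.

\textbf{The presentation.} The letters are $e,b,c,c',g,g',l$, together with $a_i,z_i$ for each counter and $y_q$ for each state. Write $y_0=y_{q_0}$. The relations are
\begin{gather}
eb=ee,\qquad be=ee,\qquad ec=ce,\qquad c'c=bb,\label{r:base}\\
ba_i=a_ic,\qquad ca_ib=a_icc,\qquad a_ia_j=a_ja_i,\label{r:count}\\
la_1=bb,\qquad ea_1=0,\label{r:inf}\\
z_ie=ee,\qquad z_ia_jb=a_jz_ic\quad(j\ne i),\label{r:zero}\\
y_qc=y_{q'}a_i\ \text{ (increment)},\qquad y_qa_i=y_{q'}c,\quad y_qz_i=y_{q''}z_i\ \text{ (test)},\label{r:step}\\
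y_0e=ee,\qquad by_0a_1=gy_0c,\qquad gb=bg,\qquad g'g=bb,\label{r:rec}\\
ey_{q_{\rm h}}=0.\label{r:halt}
\end{gather}
Let $\Q_\theta$ be the uID instance of this presentation.

\begin{lemma}\label{lem:spectral}
If a solution has $\tr e^4\ne0$, then it is infinite-dimensional and $\theta$ is not total.
\end{lemma}
\begin{proof}
Complexify the space. Lidskii's theorem states that the trace of a trace-class operator is the sum of its eigenvalues \citep{simon2005}. Applied to $e^4$, it shows that the compact operator $e$ has an eigenvalue $\lambda\ne0$. The eigenspace is finite-dimensional and invariant under $c$, so it contains an eigenvector $x$ of $c$. By~\eqref{r:base}, $bx=\lambda x$ and $cx\ne0$.

Write $v\propto w$ if $v$ is a nonzero scalar multiple of $w$. Suppose $bv=\beta v$ and $cv=\gamma v$ with $\beta\gamma\ne0$. Then~\eqref{r:count} gives $ba_iv=\gamma a_iv$ and $ca_iv=(\gamma^2/\beta)a_iv$. Put $v_k=a_1^{k_1}\cdots a_d^{k_d}x$. By induction,
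\[
bv_k\propto v_k,\qquad cv_k\propto v_k,\qquad a_iv_k=v_{k+1_i}.
\]

\emph{Infinite dimension.} By~\eqref{r:inf}, $lv_{(t+1)1_1}\propto v_{t1_1}$ for $t\ge0$, and $ev_{t1_1}=0$ for $t\ge1$. Also $ev_0=\lambda x\ne0$. Suppose that a nontrivial finite linear combination of the $v_{t1_1}$ vanishes, and let $t_0$ be the least index with a nonzero coefficient. Applying $el^{t_0}$ gives $x=0$, a contradiction. So these vectors are linearly independent.

\emph{Simulation.} By~\eqref{r:zero} and induction on $|k|$, we have $z_iv_k\propto v_k$ whenever $k_i=0$. Relations~\eqref{r:step} then give $y_qv_k\propto y_{\tilde q}v_{\tilde k}$ for each machine step $(q,k)\to(\tilde q,\tilde k)$. Put $w_t=y_0v_{t1_1}$. By~\eqref{r:halt}, $ew_t=0$ whenever run $t$ halts.

\emph{Recurrence.} By~\eqref{r:rec}, $w_0=\lambda x$ and $bw_{t+1}\propto gw_t$. Since $b$ and $g$ commute, $b^tw_t\propto g^tx$. Moreover $eb^t=e^{t+1}$. If $\theta$ were total, every run $t\ge1$ would halt, and we would have
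\[
eg^tx\propto e^{t+1}w_t=0\qquad\text{for all }t\ge1.
\]
The space $\ker(b-\lambda)$ contains $x$ and is finite-dimensional, because $b$ is compact. It is invariant under $g$, and $g$ is injective on it because $g'g=bb$. By the Cayley--Hamilton theorem, $x$ is a linear combination of the vectors $g^tx$ with $t\ge1$. This gives $ex=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:rep}
For each $n\ge1$ there are matrices indexed by $\mathcal{J}=\mathbb{Z}_n\times\mathbb{N}_0^d$ that satisfy \eqref{r:base}--\eqref{r:rec} and $\tr e^4=1$, with the following properties.
\begin{enumerate}
\item[(i)] In each matrix, column $(j,k)$ has at most one nonzero entry. This entry has size at most $2^{1-|k|}$ and lies in a row $(j',k')$ with $|k'|\le|k|+1$.
\item[(ii)] If $\theta(n)$ is undefined, then \eqref{r:halt} holds. If $\theta$ is total and strictly increasing, then $\|ey_{q_{\rm h}}\|_{\rm HS}\le2^{1-\theta(n)}$.
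\end{enumerate}
\end{lemma}
\begin{proof}
Give a configuration the \emph{label} $t$ if the run starting from it meets run $t$. By M2 and determinism, a configuration has at most one label. The two ends of a machine step have the same label, or both have none. The configuration $(q_0,k)$ has label $t$ if $k=t1_1$, and has no label otherwise.

Let $\epsilon_{j,k}$ be the standard basis, and write $\beta_k=2^{-|k|}$. Let $e$ be the orthogonal projection onto $\epsilon_{0,0}$. Define
\begin{gather*}
b\,\epsilon_{j,k}=\beta_k\epsilon_{j,k},\qquad c=b/2,\qquad c'=2b,\qquad
g\,\epsilon_{j,k}=\beta_k\epsilon_{j+1,k},\qquad g'\epsilon_{j,k}=\beta_k\epsilon_{j-1,k},\\
a_i\epsilon_{j,k}=\beta_k\epsilon_{j,k+1_i},\qquad l\,\epsilon_{j,k+1_1}=\beta_k\epsilon_{j,k},\qquad
z_i\epsilon_{j,k}=\beta_k\epsilon_{j,k}\ \text{ if }k_i=0,\\
y_q\epsilon_{0,k}=\beta_k\,\epsilon_{t\bmod n,\,0}\ \text{ if $(q,k)$ has label $t$.}
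\end{gather*}
All images not specified here are zero. Property (i) is immediate.

Relations \eqref{r:base}--\eqref{r:zero} follow by evaluating both sides on $\epsilon_{j,k}$ and using $\beta_{k+1_i}=\beta_k/2$. In~\eqref{r:step} the two sides have the same scalar factor. They involve the labels of the two ends of a machine step, so they agree.

In~\eqref{r:rec}, $y_0e=ee$ holds because $(q_0,0)$ has label $0$. Both $by_0a_1$ and $gy_0c$ send $\epsilon_{0,k}$ to $\tfrac12\beta_k^2\,\epsilon_{(t+1)\bmod n,\,0}$ when $k=t1_1$, and both annihilate all other basis vectors. The last two relations in~\eqref{r:rec} are clear.

Finally, $ey_{q_{\rm h}}\epsilon_{j,k}$ is nonzero only if $j=0$ and $(q_{\rm h},k)$ is the last configuration of a run $t$ with $n\mid t$. Run $0$ does not halt, so $t\ge n$. If $\theta(n)$ is undefined, M1 shows that no such run halts. If $\theta$ is total and strictly increasing, M1 gives
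\[
\|ey_{q_{\rm h}}\|_{\rm HS}^2\le\sum_{t\ge n}4^{-\theta(t)}\le\tfrac43\,4^{-\theta(n)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}

\begin{proof}
Lemmas~\ref{lem:forward} and~\ref{lem:spectral} give (a). They also give identifiability over regular models when $\theta$ is total. For the remaining claims we apply Lemma~\ref{lem:backward} to the matrices of Lemma~\ref{lem:rep}.

\emph{The circle.} List $\star$ first, followed by the pairs $(j,k)$ in order of increasing $|k|$. Assign them the functions $\sqrt2\cos(2\pi fr)$ with frequencies $f=1,2,\dots$ in turn. The pair $(j,k)$ receives a frequency of at most $1+n(|k|+1)^d$. By Lemma~\ref{lem:rep}(i), the kernel series and their first derivatives converge uniformly, and are bounded by a constant multiple of
\[
\sum_{j\in\mathbb{Z}_n}\sum_{k\in\mathbb{N}_0^d}2^{-|k|}\,n\,(|k|+2)^d=O(n^2).
\]
So Lemma~\ref{lem:backward} applies with $\Gamma$ a constant multiple of $n^2$, the constant depending only on $d$. It yields two models in $\mathbb{L}_K$ whose targets are at distance at least $cn^{-8}$, for some $c>0$ independent of $n$.

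If $\theta(n)$ is undefined, the inputs of these models are equal, so the target is not identifiable. If $\theta$ is total and strictly increasing, the inputs are within $C2^{-\theta(n)}$, which proves (c).

\emph{Countable domains.} Fix $n$ with $\theta(n)$ undefined. Let $\nu$ be a positive probability distribution on $\mathcal{J}\cup\{\star\}$ with $\nu(j,k)$ proportional to $2^{-|k|/2}$. Put $\Omega=(\mathcal{J}\cup\{\star\})\times\{-1,1\}$, with law $\nu$ and an independent uniform sign $s$. Define $\varphi_\iota(\iota',s)=s/\sqrt{\nu(\iota)}$ if $\iota'=\iota$, and $0$ otherwise.

These functions are orthonormal and have mean zero, and $|\varphi_{j,k}|=O(2^{|k|/4})$. By Lemma~\ref{lem:rep}(i), the kernels are bounded by a constant multiple of $\sum_k2^{-|k|/2}<\infty$. Lemma~\ref{lem:backward} with $\delta=0$ now gives two regular models on countable domains with equal inputs and different targets. Every realization has positive probability in both. This completes the proof of (b).
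\end{proof}

\end{document}
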